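# A Cryptographic Lower Bound for Learning Restricted Ordered Graph Patterns with Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ordered graphs carry a cyclic order on the edges at each vertex, and ordered graph patterns describe their common structure by means of variables. Hino, Suzuki, Uchida and Itokawa gave a polynomial time matching algorithm for restricted ordered graph patterns as a step towards learning them. We determine how far polynomial time learning with membership queries can go. Suppose that each variable label occurs at most $k$ times, for a fixed $k\ge2$, and that the target and the examples have at most $N$ edges. Under a standard cryptographic assumption, $O(N^{k-\delta})$ membership queries do not suffice for any $\delta>0$, even together with random examples. This holds for planar patterns with one edge label and variables of rank at most 16, and for any representation of hypotheses. Under the same assumption, the whole class is therefore not polynomially predictable with membership queries. The exponent is optimal: one positive example and $O(N^k)$ membership queries identify the target, provided that queries may contain loops or new edge labels.

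## 1 Introduction

Maps and drawings are naturally represented by graphs in which the edges around each vertex are cyclically ordered. Jiang and Bunke [8] studied such graphs under the name of ordered graphs. Hino, Suzuki, Uchida and Itokawa [6] added variables, which may be replaced by arbitrary ordered graphs. They called a pattern *restricted* if no two variables share a vertex, and showed that restricted patterns can be matched in polynomial time. Their stated aim was polynomial time learning. Hino et al. [7] later reported polynomial time inductive inference of ordered graph pattern languages from positive data. That criterion bounds the time for an update, but not the number of examples needed for accurate prediction.

Membership queries are a usual tool for learning string patterns [9, 10] and linear graph patterns [11]. For general string patterns, Angluin [1] proved an exponential query lower bound when hypotheses must themselves be patterns. Schapire [12] proved hardness for arbitrary hypotheses, using the NP-hardness of matching. That argument is unavailable for the patterns of [6].

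In this paper we assume that Boolean formulas are not polynomially predictable with membership queries. Angluin and Kharitonov [2] derived this from, for example, the hardness of inverting RSA. We show that for every fixed $k\ge2$ and $\delta>0$, restricted patterns in which each label occurs at most $k$ times cannot then be predicted in polynomial time with $O(N^{k-\delta})$ membership queries. The hard patterns are planar and have bounded rank. We also give an unconditional algorithm with $O(N^k)$ queries, which uses loops or new edge labels.

The lower bound has two steps. First, we express a formula by an *intersection* of pattern languages, so that even a malformed graph reveals at most one value of the formula. Second, we hide the intersection in a *single* pattern, using repeated labels that tie its branches together in secret groups of size $k$.

Three ingredients have precedents. We use Barrington's theorem [3]. A concept that acts as a walk through the example appears in Cohen's dual DFA problem [4], without membership queries. The plan of making queries useless is that of [2], where the concept verifies a digital signature. Here that role is played by the two steps above.

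## 2 Preliminaries

We describe the patterns of [6] in terms of *darts*, that is, ends of edges. Graphs are finite and undirected, have at least one edge, and may have loops and parallel edges. Edges have labels from an alphabet $\Lambda$. An ordering-edge of [6] that is not an edge can be treated as an edge with a label of its own.

An **ordered graph pattern** consists of a connected graph, called its *skeleton*, a set of *variables*, and a cyclic list at every vertex. A variable has a label $x$ and a sequence of $rank(x)\ge2$ distinct vertices, called its *ports*. The list at $v$ contains, once each, the darts at $v$ and the variables with port $v$. An **ordered graph** is a pattern without variables. Isomorphisms preserve labels and cyclic lists.

A *substitution* $\theta$ assigns to each label $x$ an ordered graph $K$ with $rank(x)$ distinguished darts at distinct vertices. The graph $g\theta$ is obtained by hyperedge replacement [5], as follows. For every variable labelled $x$, take a new copy of $K$ and identify the vertex of its $i$-th distinguished dart with the $i$-th port. In the list of that port, replace the variable by the list of that vertex, read from the distinguished dart. An isomorphism from $g\theta$ to $G$ is a *decomposition* of $G$. The **language** $L(g)$ consists of the ordered graphs that have a decomposition.

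A pattern is **restricted** if each vertex is a port of at most one variable. It is *linear* if no variable label is repeated. It is *planar* if its variables can be replaced by stars so that the result has a plane drawing with clockwise lists. We use three classes.

- $\mathcal{ROGP}$ is the class of all restricted patterns.
- $\mathcal{ROGP}_k$ consists of those in which each variable label occurs at most $k$ times.
- $\mathcal P_k$ consists of the planar patterns in $\mathcal{ROGP}_k$ with one fixed edge label and all ranks at most 16.

The next lemma is the principle behind the algorithm of [6].

**Lemma 1.** *For $g\in\mathcal{ROGP}$, the image of one skeleton dart under a decomposition determines the images of the skeleton and of all substituted copies. Membership in $L(g)$ is decidable in polynomial time.*

*Proof.* The skeleton darts at a vertex are consecutive, and substitution keeps them consecutive. Since the skeleton is connected, one image determines all others. The copies are connected and vertex-disjoint, so they are the components formed by the remaining edges. To decide membership, try every image of one dart, check the skeleton and the ports, and compare copies with equal labels by simultaneous traversal. ∎

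A pattern is *planted* if it has a distinguished *root* of degree one that is not a port. The edge at the root is its *stem*. For a planted pattern $g$, let $L_0(g)$ be the set of planted graphs with a decomposition that preserves the root. For restricted $g$, this set is also decidable in polynomial time.

Let $W$ be a planted graph and $U$ a connected set of edges containing the stem. Suppose that the darts of $U$ are consecutive at every vertex, and that each component formed by the other edges meets $U$ in at least two vertices. Replacing each component by a variable with a new label gives a linear restricted pattern $W/U$, and $W\in L_0(W/U)$.

We use the learning model of [2]. There are an unknown target $f$ and an unknown distribution on ordered graphs. A **predictor** receives $\varepsilon\in(0,1)$ and a bound $N$ on the number of edges of $f$ and of the graphs in the support. It may draw examples labelled by membership in $L(f)$, and ask whether graphs of its choice belong to $L(f)$. It then receives an unlabelled example and must classify it with error probability at most $\varepsilon$. Polynomial time means polynomial in $N$ and $1/\varepsilon$. For Boolean formulas, the number $n$ of variables and a size bound $s$ take the place of $N$.

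**Assumption A.** *Boolean formulas have no polynomial time predictor with membership queries.*

By [2], Assumption A holds if any one of inverting RSA, factoring Blum integers, and testing quadratic residuosity modulo a composite is intractable.

## 3 Encoding Formulas by Intersections of Planar Patterns

For $j\in\mathbb Z_5$, let $\tau_j$ be the transposition of $j$ and $j+1$. A *program* of length $\ell$ is a sequence $J=(j_0,\dots,j_{\ell+1})$ over $\mathbb Z_5$. Its *run* on $\beta\in\{0,1\}^\ell$ is
$$z_0=j_0,\qquad z_t=\tau_{j_t}^{\beta_t}(z_{t-1})\quad(1\le t\le \ell).$$
It *accepts* $\beta$ if $z_\ell=j_{\ell+1}$. For $u\in\{0,1\}^n$ and $\ell$ a multiple of $2n$, let $\bar u$ be the word $u_1u_1u_2u_2\cdots u_nu_n$ repeated to length $\ell$.

**Lemma 2.** *There is a positive multiple $\ell$ of $2n$, given by a polynomial in $n$ and $s$, with the following property. For every formula $\varphi$ of size at most $s$ in $n$ variables, some program of length $\ell$ accepts $\bar u$ exactly when $\varphi(u)=1$.*

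*Proof.* Balance $\varphi$ [13] and apply Barrington's theorem for the group $A_5$ [3]. This gives $m$ triples $(i_e,\alpha_{e,0},\alpha_{e,1})$, with $\alpha_{e,0},\alpha_{e,1}\in A_5$ and $m$ a fixed polynomial in $s$. The composition of the permutations $\alpha_{e,u_{i_e}}$ is a fixed 5-cycle $\gamma$ if $\varphi(u)=1$, and is the identity otherwise.

Moving the constant factors to the left writes this composition as
$$\alpha\,\gamma_m^{u_{i_m}}\cdots\gamma_1^{u_{i_1}},\qquad \alpha,\gamma_1,\dots,\gamma_m\in A_5.$$
Each $\gamma_e$ has an even number of inversions, at most ten. It is therefore a product of exactly ten transpositions $\tau_j$.

Allot five periods of $\bar u$ to each $e$. Place these ten transpositions at the positions that read $u_{i_e}$, and place $\tau_0$ at the other positions, where it cancels in pairs. Finally take $\ell=10nm$, $j_0=0$ and $j_{\ell+1}=\alpha^{-1}\gamma(0)$. ∎

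**The graphs.** We draw a planted graph $W(\beta)$ on a vertical cylinder, and read its lists clockwise. All edges have the same label.

From top to bottom there are horizontal *rings* $0,\dots,\ell$. Ring $t$ is the cycle $a_{t,0},b_{t,0},\dots,a_{t,4},b_{t,4}$, listed eastwards. The stem enters $a_{0,0}$ from above. A *chord* below ring $\ell$ joins $b_{\ell,0}$ to $b_{\ell,1}$.

*Layer* $t$ lies between rings $t-1$ and $t$. If $\beta_t=0$, it contains for each $p\in\mathbb Z_5$ a downward path, called *wire* $p$:
$$b_{t-1,p},\ v_{p,1},\dots,v_{p,6},\ a_{t,p}.$$
A vertex $h_p$ between wires $p-1$ and $p$ is joined to $v_{p,1},v_{p,3},v_{p,5},v_{p-1,2},v_{p-1,4}$. The vertices $v_{p,6}$ have degree two and are called *gates*.

The *switch* of the layer consists, for $p=0,1$, of the part of wire $p$ from $v_{p,1}$ to $v_{p,5}$ and the edges joining it to $h_p$ and $h_{p+1}$. It meets the rest of the graph in six *terminals*: $v_{0,1},v_{1,1},v_{0,5},v_{1,5},h_0,h_2$. If $\beta_t=1$, the switch is replaced by the graph in Fig. 1.

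```
        |       |
       v01     v11
      /   \   /   \
     /     \ /     \
    /       y2-----y1
   /        |        \
  h0        |         h2
   \        |        /
    \       y3-----y4
     \     / \     /
      \   /   \   /
       v05     v15
        |       |
```

**Fig. 1.** The switch for $\beta_t=1$. West is on the left. The four edges leaving the figure are not part of the switch.

When $\beta_t=1$, wires 0 and 1 are, respectively,
$$b_{t-1,0},v_{0,1},y_2,y_3,y_4,v_{1,5},v_{1,6},a_{t,1},$$
$$b_{t-1,1},v_{1,1},y_1,y_2,y_3,v_{0,5},v_{0,6},a_{t,0}.$$

The graph $W(\beta)$ is simple and planar, and has maximum degree five. Both kinds of layer have the following properties.

**(W1)** Wire $p$ ends at $a_{t,p'}$, where $p'=\tau_0^{\beta_t}(p)$. Each of its first five inner vertices has further darts, all on one side of the wire. These sides are west, east, west, east, west. Its sixth inner vertex is a gate.

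**(W2)** Let $p\in\{0,1\}$. Delete the edges of wire $p$ from the union of the switch and wire $1-p$. Every remaining edge is connected to $h_0$ or $h_2$ through remaining edges.

**The frame.** The *frame* is $F=W(0^\ell)/U$, where $U$ consists of all edges outside the switches. A graph $W\in L_0(F)$ has an arbitrary connected graph, attached at the six terminals, in place of each switch. We speak of its rings, layers and gates as before. Every $W(\beta)$ belongs to $L_0(F)$.

In $W\in L_0(F)$, define *strand* $p$ of layer $t$ to be the following walk of seven edges. It starts with the downward dart at $b_{t-1,p}$. At its six inner vertices it leaves by the successor, predecessor, successor, predecessor, successor and successor of the dart of arrival. Each step is a permutation of the darts, so different strands end with different darts. Strands 2, 3 and 4 are always the corresponding wires. By (W1), all strands of $W(\beta)$ are wires.

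Call $W$ *regular* if, for every $t$, each strand of layer $t$ ends with the upward dart of some $a_{t,p}$. Strands 0 and 1 must then end at positions 0 and 1 in some order. Thus layer $t$ induces a permutation $\tau_0^{\beta_t}$, and we write $\beta(W)=\beta_1\cdots\beta_\ell$.

**The checks.** Let $t$ be odd. In $W(\beta)$, *double wire* $p$ consists of wire $p$ of layer $t$, the ring edge from its end $a_{t,p'}$ to $b_{t,p'}$, and wire $p'$ of layer $t+1$.

For $p\in\{0,1\}$, let $U_{t,p}$ consist of double wires $p$ and 3, together with all edges of $U$ outside layer $t$, ring $t$ and layer $t+1$. Define the *check* $Q_{t,p}=W(0^\ell)/U_{t,p}$.

**Lemma 3.** *(1) The pattern $Q_{t,p}$ is planar and has ranks at most 16. If $\beta_t=\beta_{t+1}$, then $W(\beta)\in L_0(Q_{t,p})$.*

*(2) If $W\in L_0(F)$ belongs to $L_0(Q_{t,p})$ for all odd $t$ and both $p$, then $W$ is regular.*

*Proof.* (1) If $\beta_t=\beta_{t+1}$, double wire $p$ runs from $b_{t-1,p}$ to $a_{t+1,p}$. By (W1), its length and the sides on which further darts occur do not depend on $\beta$.

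Double wires $p$ and 3 cut the band between rings $t-1$ and $t+1$ into two discs. One contains double wire 4, and the other contains double wire 2. Each remaining arc of ring $t$ meets one of these two paths. In both layers, each of $h_0,h_2,h_3,h_4$ is adjacent to one of them. By (W2), the edges inside each disc are therefore connected.

Hence $W(\beta)/U_{t,p}$ is $Q_{t,p}$, up to renaming. Each disc has twelve ports at inner vertices of the double wires and at most four on its two rings. The other variables have rank six. Every variable occupies its own face, so the pattern is planar.

(2) Remove double wire $p$ from $U_{t,p}$. The result is a connected subset of $U$ containing the stem, and its darts are consecutive at every vertex. As in Lemma 1, the decompositions of $W$ along $F$ and $Q_{t,p}$ agree on it.

Double wire $p$ is therefore mapped to a path that leaves $b_{t-1,p}$ downwards and enters $a_{t+1,p}$ from above. Its inner vertices avoid rings $t-1$ and $t+1$. Only the sixth and the last of them have degree two, because the others are images of ports. The last is a gate of layer $t+1$.

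The path must leave layer $t$, and can do so only by passing from a gate of that layer to ring $t$. This gate must be its sixth inner vertex. Hence the first seven edges, which form strand $p$ of layer $t$, end with the upward dart of some $a_{t,p'}$. The lists of $Q_{t,p}$ then force the path east to $b_{t,p'}$ and down. Its last seven edges are thus strand $p'$ of layer $t+1$, which also ends as required.

Different strands have different ends, and strands 2, 3, 4 occupy positions 2, 3, 4. So $p'$ runs through $\{0,1\}$ as $p$ does. This covers all strands of both layers. ∎

**The routes.** For a program $J$, put $s_t=j_t-j_{t+1}$ for $0\le t\le\ell$. The skeleton of the *route* $R_J$ consists of:

- the rings and the stem;
- for each layer $t$, a path with six inner vertices from $b_{t-1,s_{t-1}}$ down to $a_{t,0}$;
- a chord below ring $\ell$ from $b_{\ell,s_\ell}$ to $b_{\ell,s_\ell+1}$.

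Each layer has one variable, of rank 13 and with its own label. It is attached below the four other vertices $b_{t-1,p}$, above the four other vertices $a_{t,p}$, and to the first five inner vertices of the path, on the sides given in (W1). The pattern $R_J$ is linear, restricted and planar.

Call a strand of a regular graph *clean* if all of the following hold:

- it is a path, its edges have the fixed label, and its inner vertices lie off the rings;
- its first five inner vertices have degree at least three;
- the other edges of its layer form a connected graph.

Strands 2, 3 and 4 are always clean, since the graph replacing the switch is connected. By (W1) and (W2), all strands of $W(\beta)$ are clean.

**Lemma 4.** *Let $W$ be regular, and let $z_0,\dots,z_\ell$ be the run of $J$ on $\beta(W)$. Then $W\in L_0(R_J)$ if and only if $J$ accepts $\beta(W)$ and, for every $t$, strand $z_{t-1}-j_t$ of layer $t$ is clean.*

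*Proof.* We follow the only possible image of the skeleton from the stem. We claim that ring $t$ is mapped onto ring $t$, with its second indices shifted by $z_t-j_t$. For $t=0$ the shift is zero, as claimed.

If the claim holds for $t-1$, the next path starts at position
$$s_{t-1}+z_{t-1}-j_{t-1}=z_{t-1}-j_t.$$
It follows the strand with that number and ends at position
$$\tau_0^{\beta_t}(z_{t-1}-j_t)=z_t-j_t.$$
In both $R_J$ and $W$, nothing lies below a vertex $a_{t,p}$ or above a vertex $b_{t,p}$. So the next ring of $R_J$ is forced to follow ring $t$, which proves the claim.

The chords correspond exactly when $s_\ell+z_\ell-j_\ell=0$, that is, when $J$ accepts. The skeleton is embedded injectively, with the right labels, exactly when the strands used satisfy the first condition of cleanness. The remaining edges of different layers share no vertex. Those of one layer can be substituted for its variable exactly when the other two conditions hold. ∎

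Lemmas 2, 3 and 4 give the encoding that we need.

**Lemma 5.** *From $n$ and $s$ one can construct, in time polynomial in $n$ and $s$, planted patterns $g_1,\dots,g_r\in\mathcal P_1$ with the following properties. Put $I=\bigcap_i L_0(g_i)$.*

1. *There is a polynomial time computable map $u:I\to\{0,1\}^n$. For every $w\in\{0,1\}^n$, we have $W(\bar w)\in I$ and $u(W(\bar w))=w$.*
2. *For every formula $\varphi$ of size at most $s$, there is a planted $g_\varphi\in\mathcal P_1$, of size polynomial in $n$ and $s$, such that for all $W\in I$,*
$$W\in L_0(g_\varphi)\iff\varphi(u(W))=1.$$

*Proof.* Take the frame, all checks, and the following routes. For any positions $t<t'$ that read the same input bit, and each $p\in\{0,1\}$, take $R_J$ with
$$j_0=j_{\ell+1}=p,\qquad j_t=j_{t'}=0,$$
and all other entries equal to 2. This program accepts $\beta$ exactly when $\beta_t=\beta_{t'}$. By Lemmas 3 and 4, every $W(\bar w)$ belongs to $I$.

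Let $W\in I$. It is regular by Lemma 3. By Lemma 4, $\beta(W)=\bar w$ for a unique $w$, and we define $u(W)=w$. The two routes for $t,t'$ together use strands 0 and 1 of both layers. Every layer belongs to such a pair, so all strands of $W$ are clean. Property 2 now follows from Lemma 4, with $g_\varphi$ the route of the program in Lemma 2. ∎

## 4 Lower Bound for Polynomial Time Learning

For planted patterns $f_1,\dots,f_M$ with $M\ge2$, define $C[f_1,\dots,f_M]$ as follows. Take a cycle $o_0,o_1,\dots,o_M$ and identify the root of a copy of $f_j$ with $o_j$. The list at $o_j$ consists of the edge to the previous vertex, the stem, and the edge to the next vertex. The vertex $o_0$ has degree two.

A representation $H\cong C[W_1,\dots,W_M]$ of an ordered graph is *balanced* if each $W_j$, without its root, contains fewer than half of the vertices of $H$.

A *colouring* is a map $\chi:\{1,\dots,kq\}\to\{1,\dots,q\}$ all of whose fibres have size $k$.

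**Lemma 6.** *An ordered graph has at most one balanced representation, up to isomorphism of the $W_j$, and it can be found in polynomial time. Moreover, let $k\ge2$, let $f_1,\dots,f_q\in\mathcal P_1$ be planted patterns with disjoint sets of variable labels, and put*
$$f=C[f_{\chi(1)},\dots,f_{\chi(kq)}].$$
*Then $f\in\mathcal P_k$. A graph belongs to $L(f)$ exactly when it has a balanced representation $C[W_1,\dots,W_{kq}]$ in which $W_j\in L_0(f_{\chi(j)})$ for all $j$, and the $W_j$ on each fibre are isomorphic as planted graphs.*

*Proof.* In a balanced representation, the vertices of the cycle are exactly those on the larger side of every bridge. The vertex $o_0$ is recognised by its degree, and the lists determine the direction of the cycle. This proves the first statement.

The pattern $f$ is planar and restricted, and each label occurs $k$ times. Apart from the word "balanced", the description of $L(f)$ is the definition of substitution. Such a representation is automatically balanced, because each $W_j$ occurs at least twice. ∎

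We next bound how much of a random colouring can be discovered. Initially all $kq$ positions are *hidden*. A *probe* is a nonempty set $A$ of hidden positions containing at most half of them. If $A$ is a union of fibres, the probe *succeeds*: the values of $\chi$ on $A$ are disclosed, and these positions cease to be hidden. Otherwise the player learns only that the probe failed.

**Lemma 7.** *Let $k\ge2$, let $\chi$ be a uniformly random colouring, and let $0<d\le q/2$. An adaptive player making at most $T$ probes discloses at least $d$ fibres with probability at most*
$$2^{-d/2}\exp\!\big(T(8/q)^{k-1}\big).$$

*Proof.* Fix the player's random choices, and stop as soon as at least $d$ fibres are disclosed. Let $D$ denote the number disclosed at the end of a game.

For $S\subseteq\{1,\dots,T\}$, consider a modified game. Probes whose numbers lie in $S$ are answered truthfully. All others are declared failures without consulting $\chi$. Let $Z_S$ be $2^{D/2}$ if all probes in $S$ are made and succeed, and zero otherwise. The real game coincides with the modified game for its own set of successes. Hence its value of $2^{D/2}$ is at most $\sum_S Z_S$.

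In a modified game, as long as all probes in $S$ have succeeded, $\chi$ is conditionally uniform on the hidden positions. Suppose that $m$ fibres are hidden, so that $m>q/2$. A probe can succeed only if its size is $ki$ for some $1\le i\le m/2$. Its success probability is then
$$\binom mi\Big/\binom{km}{ki}\le\binom mi^{1-k}.$$
Furthermore,
$$\binom mi=\frac mi\binom{m-1}{i-1}\ge\frac mi\,2^{i-1}\ge\frac q8\,2^{i/2}.$$
The success probability is thus at most $(8/q)^{k-1}2^{-i/2}$, while a success contributes a factor $2^{i/2}$ to $Z_S$. Taking successive conditional expectations gives $\mathbb E Z_S\le(8/q)^{(k-1)|S|}$.

Summing over $S$, we obtain for the real game
$$\mathbb E\,2^{D/2}\le\big(1+(8/q)^{k-1}\big)^T.$$
Markov's inequality completes the proof. ∎

Lemmas 5, 6 and 7 yield the main theorem.

**Theorem 1.** *Suppose that Assumption A holds, and fix $k\ge2$ and $\delta>0$. No polynomial time predictor for $\mathcal P_k$ makes at most $N^{k-\delta}\,\mathrm{poly}(1/\varepsilon)$ membership queries. This remains true if the distribution is supported on simple planar ordered graphs of maximum degree five.*

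*Proof.* We may assume $\delta\le1$. Suppose that $\mathcal A$ is such a predictor, making at most $N^{k-\delta}P(1/\varepsilon)$ queries. We construct a predictor for an unknown formula $\varphi$ with parameters $n,s$.

*Parameters.* Take $g_1,\dots,g_r$ from Lemma 5. Let $B$ be a polynomial bound on the number of edges of these patterns, of $g_\varphi$, and of the graphs $W(\bar w)$. Put
$$\eta=\frac{\varepsilon}{2r},\qquad K=(3kB)^kP(1/\varepsilon)+1.$$
Choose a multiple $q$ of $r$, polynomially bounded in $n,s,1/\varepsilon$, such that
$$q^\delta\ge 8^kK/\eta\qquad\text{and}\qquad q\ge5/(\eta\varepsilon).$$
Set $N=3kBq$. Assign to each colour $c\in\{1,\dots,q\}$ a *public pattern* among $g_1,\dots,g_r$, using each for $q/r$ colours.

*The target.* Let $\chi$ be a uniformly random colouring, and let $c^*$ be an independent uniformly random colour. For $c\ne c^*$, let $f_c$ be the public pattern of $c$, and let $f_{c^*}=g_\varphi$. Rename labels so that different colours share none. Let $f\in\mathcal P_k$ be the pattern of Lemma 6. It has at most $N$ edges.

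For $w\in\{0,1\}^n$, put $G_w=C[W(\bar w),\dots,W(\bar w)]$, with $kq$ branches. This graph is simple and planar, has maximum degree five, and has at most $N$ edges. By Lemmas 5 and 6,
$$G_w\in L(f)\iff\varphi(w)=1.$$

*The simulation.* We draw $\chi$ and run $\mathcal A$ with parameters $N,\varepsilon$. Every example $w$, including the unlabelled one, is passed to $\mathcal A$ as $G_w$. Membership queries are answered by Procedure ANSWER in Fig. 2, and we return the prediction of $\mathcal A$.

We give up and guess arbitrarily if at least $\eta q$ fibres are disclosed, or if $\mathcal A$ is about to exceed its time or query bound. The simulation takes polynomial time. It accesses $\chi$ only through probes, and it never uses $c^*$.

```
Procedure ANSWER(H: ordered graph);
/* the set of hidden positions persists between calls */
begin
  if H has no balanced representation C[W_1,...,W_kq] then return no;
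  while the hidden positions carry non-isomorphic graphs do begin
    Let A be a smallest isomorphism class of hidden positions;
    Probe A; if the probe fails then return no
  end;
  Let W be the planted graph at the hidden positions;
  if some disclosed fibre carries non-isomorphic graphs, or a graph
     outside L_0 of its public pattern, then return no;
  if W is not in I then return no;
  return the answer to the membership query u(W) for the formula
end;
```

**Fig. 2.** Procedure ANSWER.

*Correctness of the answers.* Suppose that fewer than $\eta q$ fibres are disclosed, and that the fibre of $c^*$ is not among them. Since $q/r\ge10$ and $\eta q\le q/(2r)$, each $g_i$ is still the public pattern of a hidden colour other than $c^*$.

By Lemma 6, the first rejection in ANSWER is correct. A failed probe means that some fibre carries non-isomorphic graphs, so that rejection is also correct.

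After the loop, $H\in L(f)$ holds exactly when the disclosed fibres pass their tests and $W\in L_0(f_c)$ for every hidden colour $c$. The latter condition says that $W\in I\cap L_0(g_\varphi)$. By Lemma 5, the last two lines decide it correctly. Thus the simulation is a legitimate run of $\mathcal A$ on $f$, and $\mathcal A$ does not exceed its bounds.

*The error.* Each query causes at most one failed probe, and there are at most $q$ successful probes altogether. Since $k-\delta\ge1$, there are at most $Kq^{k-\delta}$ probes. By Lemma 7, the probability of disclosing at least $\eta q$ fibres is at most
$$2^{-\eta q/2}\exp(8^{k-1}Kq^{1-\delta})\le2^{-\eta q/2}e^{\eta q/8}\le e^{-\eta q/5}\le\varepsilon.$$

The simulation is independent of $c^*$. Hence the probability that fewer than $\eta q$ fibres are disclosed and that the fibre of $c^*$ is among them is at most $\eta\le\varepsilon$. For every fixed $\chi$ and $c^*$, a run of $\mathcal A$ with correct answers errs with probability at most $\varepsilon$.

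Our predictor therefore errs with probability at most $3\varepsilon$, contrary to Assumption A. ∎

**Corollary 1.** *Under Assumption A, the following statements hold.*

1. *Neither $\bigcup_k\mathcal P_k$ nor $\mathcal{ROGP}$ has a polynomial time predictor with membership queries.*
2. *Neither class is exactly learnable in polynomial time from membership and equivalence queries, using any hypotheses that can be evaluated in polynomial time. For fixed $k\ge2$ and $\delta>0$, no such learner for $\mathcal P_k$ uses only $O(N^{k-\delta})$ membership queries, where $N$ also bounds the size of the counterexamples.*
3. *Without membership queries, even $\mathcal P_1$ has no polynomial time predictor.*

*Proof.* (1) Apply Theorem 1 with $k$ larger than the exponent of the running time.

(2) Replacing equivalence queries by tests on random examples, as in [1], turns an exact learner into a predictor and adds no membership queries.

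(3) Use $g_\varphi$ as the target and $W(\bar w)$ as the examples. The root is the only vertex of degree one in $W(\bar w)$, so every decomposition preserves it. By Lemma 5, $W(\bar w)\in L(g_\varphi)$ exactly when $\varphi(w)=1$. ∎

## 5 A Learning Algorithm with the Optimal Exponent

Let $f\in\mathcal{ROGP}_k$, and let $G\in L(f)$ have $N$ edges. A *corner* of $G$ is a pair consisting of a dart and its successor. There are $2N$ corners.

Fix a decomposition of $G$. A corner is *fixed* if both its darts belong to the skeleton. Every other corner belongs to exactly one substituted copy. Corresponding corners in the copies for one variable label form a *class*. The classes partition the corners that are not fixed, and each has at most $k$ elements.

For $i\ge1$, *marker* $i$ is a sequence of darts $d_1\cdots d_m d'_1\cdots d'_m$, where $m=2N+i$ and each pair $d_j,d'_j$ forms a loop with a fixed label. For a sequence $\mathcal S=(S_1,S_2,\dots)$ of disjoint sets of corners, let $G[\mathcal S]$ be obtained by inserting a copy of marker $i$ into each corner of $S_i$.

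**Lemma 8.** *We have $G[\mathcal S]\in L(f)$ if and only if $G$ has a decomposition in which every $S_i$ is a union of classes.*

*Proof.* Given such a decomposition, insert the markers into the substituted graphs.

Conversely, take a decomposition of $G[\mathcal S]$. The skeleton has at most $2N$ darts, and they are consecutive at each vertex. The two darts of a marker loop are separated by at least $2N$ darts in both directions. So no marker loop belongs to the skeleton, and each marker lies inside one copy.

Say that two loops at a vertex *cross* if their darts alternate. The counterpart of marker $i$ in another copy with the same variable label consists of $2N+i$ loops that cross one another and no other loop. Since $G$ has only $N$ edges, one of them belongs to a marker. The loops crossing it are exactly the other loops of that marker. Hence the counterpart is again marker $i$.

Now delete all markers. The substituted graphs remain connected and keep all their vertices, so every port retains a substituted dart. This gives a decomposition of $G$ in which fixed corners contained no marker and corresponding corners contained equal markers. ∎

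If unused edge labels are available, marker $i$ can instead be a pendant edge with the $i$-th label not occurring in $G$. Such an edge cannot belong to the skeleton, and its counterpart has the same label. Lemma 8 then holds by the last paragraph of its proof.

```
Algorithm LEARN(G: positive example, k: integer);
begin
  S := the empty sequence;
  foreach nonempty set X of at most k corners, by nondecreasing size, do
    if X is disjoint from all members of S then
      if the query G[S followed by X] is positive then append X to S;
  return the pattern reconstructed from G and S
end.
```

**Fig. 3.** Algorithm LEARN.

**Theorem 2.** *Fix $k\ge1$, and suppose that queries may contain loops, or that $\Lambda$ is infinite. Given one graph in $L(f)$ with $N$ edges, where $f\in\mathcal{ROGP}_k$, Algorithm LEARN finds a pattern with language $L(f)$ in polynomial time, using $O(N^k)$ membership queries. Consequently, $\mathcal{ROGP}_k$ has a polynomial time predictor with $O(N^k)$ membership queries.*

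*Proof.* The loop in Fig. 3 makes at most $\sum_{i=1}^k\binom{2N}i$ queries and maintains $G[\mathcal S]\in L(f)$. For the final $\mathcal S$, take a decomposition supplied by Lemma 8.

Let $X$ be one of its classes. When $X$ was considered, all sets already chosen were unions of classes, had size at most $|X|$, and differed from $X$. They were therefore disjoint from $X$. By Lemma 8, the query for $X$ was positive. Hence the members of $\mathcal S$ are exactly the classes, and the remaining corners are exactly the fixed ones.

We now reconstruct the pattern. A skeleton edge has no dart in a fixed corner only if both its ends are ports of skeleton degree one. In that case $f$ is a single edge with a parallel variable, and there are no fixed corners. We recognise this case from $\mathcal S$. Its edge label is found by querying, for each label in $G$, a triangle with that label on all three edges.

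Otherwise the skeleton consists exactly of the edges with a dart in a fixed corner. The components formed by the other edges give the variables, their ports and their places in the lists. Two variables have the same label exactly when the same classes occur in them, and the classes also identify their corresponding ports. This recovers $f$ up to renaming labels and consistently reordering ports.

For prediction, draw $m=\lceil1/\varepsilon\rceil$ examples. If one is positive, identify the target and apply Lemma 1. Otherwise predict "negative". If positive examples have probability $p$, the error is $p(1-p)^m\le1/m\le\varepsilon$. ∎

## 6 Conclusion and Future Work

Under Assumption A, polynomial time matching of restricted ordered graph patterns does not extend to polynomial time prediction with membership queries, even for planar patterns of bounded rank. When each label occurs at most $k$ times, for fixed $k\ge2$, and queries may contain loops or new labels, the optimal exponent of the number of membership queries is exactly $k$ under the same assumption.

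We have not tried to minimise the rank 16, and we do not know whether the lower bound holds for rank two. It also remains open whether $O(N^k)$ queries suffice over a finite alphabet when all queries must be simple planar graphs.
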